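# Exact Source Recovery by the Minimal Nonlinear Distortion Principle for Nonlinear Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) has many solutions. The minimal nonlinear distortion (MND) principle of Zhang and Chan (2008) selects the one from which the observations are best reconstructed linearly. Their theorems identify each selected output as a first principal component, but they cover only additive or cubic mixing mappings, and they assume that the outputs are already separated. In this paper we extend the principal component formula to all square-integrable mixing mappings, and we determine when it gives the global minimizer among all measurable separation systems with independent outputs. Below a level of distortion that does not depend on the number of sources or sensors, this happens if and only if a certain Jacobian matrix is symmetric. The minimizer is then unique and separates the sources exactly. For a family of nearly Gaussian sources, the admissible level of distortion is optimal up to a constant factor. For weak distortions without the symmetry, we find the exact first-order term of the outputs.

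**Keywords:** nonlinear ICA, minimal nonlinear distortion, identifiability, exact recovery, optimal transport

## 1. Introduction

Independent component analysis (ICA) seeks to recover independent sources from mixtures of them. If the mixing is linear and at most one source is Gaussian, independence determines the sources up to order and scale (Comon, 1994). If the mixing is nonlinear, there are infinitely many solutions, and their outputs may still be mixtures of the sources (Hyvärinen and Pajunen, 1999).

One remedy is to prescribe the form of the mixing mapping, as in the post-nonlinear model (Taleb and Jutten, 1999). Another is to leave the separation system unrestricted and give a rule for choosing among its solutions. The minimal nonlinear distortion (MND) principle of Zhang and Chan (2008) is such a rule. It chooses the independent outputs that reconstruct the observations linearly with the smallest mean square error.

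Zhang and Chan proved that, for additive and for cubic mixing mappings, each output chosen by MND is the first principal component of the contributions of one source to the observations. Both theorems assume that each output depends on only one source. This assumption is itself the goal of source separation, and they supported it by an informal argument and by experiments.

Here we determine when the assumption is true for weakly nonlinear mixtures. Let $v$ be the vector of these principal components, and let $\hat Av$ be the best linear reconstruction of the observations $x$ from $v$. Our main result, Theorem 2, says that below a dimension-free level of distortion,

$$\text{MND separates the sources exactly}\iff \hat A^T\frac{\partial x}{\partial v}\ \text{ is symmetric.}$$

Under this symmetry, $v$ is the only global minimizer, up to order and signs. The competing separation systems are only required to be measurable, and their output distributions are free. Theorem 3 gives the first-order behavior of the outputs with or without the symmetry.

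Section 2 formulates the problem and discusses earlier work. Section 3 states the results, and Section 4 applies them to particular mixtures. The longer proofs are in the appendices.

## 2. Nonlinear ICA and the MND Principle

This section fixes the notation and recalls what is known.

### 2.1 The Model

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For random vectors, $\langle u,w\rangle=E\{u^Tw\}$ and $\|u\|^2=\langle u,u\rangle$. The Wasserstein distance $W_2(u,w)$ is the smallest value of $\|u-w\|$ over all couplings of the two distributions. The letter $P$ denotes a signed permutation matrix, and $C$ denotes a universal constant that may change from line to line.

A random vector is *standard* if its components are independent, with zero mean and unit variance. The source vector $s\in\mathbb R^n$ is standard, and we observe

$$x=\mathcal F(s)\in\mathbb R^m,\qquad m\ge n\ge2 .$$

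Here $\mathcal F$ is injective and Borel measurable, $E\{x\}=0$, and $\|x\|<\infty$.

A *solution* is a standard $n$-dimensional vector $y=\mathcal G(x)$ with $\mathcal G$ measurable. By injectivity, every standard $n$-dimensional vector that is a function of $s$ is a solution. A solution is *separating* if, after a permutation, each $y_j$ is a function of $s_j$ alone.

### 2.2 The Principle

The nonlinear distortion of a solution is

$$R(y)=\min_{B\in\mathbb R^{m\times n}}\|x-By\|^2=\|x\|^2-\sum_{j}|E\{xy_j\}|^2 . \tag{1}$$

An *MND solution* minimizes $R$ over all solutions.

Theorems 1 and 2 of Zhang and Chan (2008) describe the minimizer of $R$ over separating solutions, the restriction being their assumption A1. For distorted source (DS) mixtures $x=\sum_jf_j(s_j)$, its $j$th output is proportional to the first principal component (PC) of $f_j(s_j)$. For a polynomial $\mathcal F$ of degree 3, it is proportional to the first PC of

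$$\Big(\partial_j\mathcal F(0)+\frac12\sum_{k\ne j}\partial_j\partial_k^2\mathcal F(0)\Big)s_j+\frac12\partial_j^2\mathcal F(0)\,s_j^2+\frac16\partial_j^3\mathcal F(0)\,s_j^3 . \tag{2}$$

### 2.3 Relation to Earlier Work

The closest later work is that of Buchholz and Schölkopf (2024). For $x=As+\varepsilon h(s)$, under regularity and non-degeneracy conditions, they show that a contrast function of linear ICA has local extrema within $O(\varepsilon)$ of the true de-mixing vectors. They deduce approximate recovery of the sources. Nelson et al. (2026) give further results on approximate identifiability. In comparison, our Theorem 2 gives exact separation at a fixed positive distortion, and our Theorem 3 gives the leading term of the error. Both concern global minimization.

Exact identifiability is known for some other classes of mixing mappings, including conformal ones (Buchholz et al., 2022) and monotone triangular ones (Xi and Bloem-Reddy, 2023). Optimal transport has been used to define nonlinear components (Gunsilius and Schennach, 2023) and contrasts for linear ICA (Jha et al., 2026; Laplante et al., 2026). It has also been used to find nearest product distributions in fixed coordinates (Çelik et al., 2021; arXiv:2612.34120). In Eq. 1, both the coordinates and the marginal distributions vary. We know of no earlier criterion for MND to separate nonlinear mixtures exactly.

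Several ideas in our proofs are borrowed. Theorem 1 uses the first-order projection of Hoeffding (1948). The link between least squares rearrangements and gradient fields, and its linearization to the Helmholtz decomposition, are due to Brenier (1991). The use of a smooth potential to obtain quadratic growth follows an argument of Ambrosio reported by Gigli (2011). Divergence-free flows were used in nonlinear ICA by Buchholz et al. (2022). Our measure of non-Gaussianity comes from the characterization of Lukacs (1942). Lemma 2, which serves only as a tool, is a quantitative form of the Darmois–Skitovich theorem (Kagan et al., 1973).

## 3. The Effect of MND on the Indeterminacies

We first minimize $R$ over separating solutions, and then compare the result with all other solutions.

### 3.1 For Trivial Indeterminacies

**Theorem 1** *Suppose that, for each $j$, the largest eigenvalue $\lambda_j$ of the covariance matrix of $E\{x\mid s_j\}$ is positive. Up to order, the minimizers of $R$ over separating solutions are exactly the vectors $v$ with*

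$$v_j=T_j(s_j)=\lambda_j^{-1/2}\,b_j^TE\{x\mid s_j\}, \tag{3}$$

*where $b_j$ is a unit eigenvector for $\lambda_j$.*

The short proof is in Appendix A. Up to an additive constant, $E\{x\mid s_j\}$ equals $f_j(s_j)$ for DS mixtures and equals Eq. 2 for cubic mixtures. So Theorem 1 contains both theorems of Zhang and Chan.

We call $v=T(s)$ the *principal solution*, and put

$$\hat A=[\hat a_1,\dots,\hat a_n]=E\{xv^T\},\qquad r=x-\hat Av,\qquad q=\hat A^Tr .$$

Then $\hat a_j=\lambda_j^{1/2}b_j$ and $E\{r\mid s_j\}=E\{x\mid s_j\}-\hat a_jv_j$. Consequently,

$$E\{rv^T\}=0,\qquad E\{q_j\mid s_j\}=0\quad\text{for all }j. \tag{4}$$

### 3.2 For Non-Trivial Indeterminacies

We use the following assumptions, which concern only the generation of the data.

**B1:** Each source has a density that is positive and locally Lipschitz on an open interval, bounded or not, and is zero elsewhere. At most one source is Gaussian. We write $\Omega$ for the product of these intervals and $p$ for the joint density.

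**B2:** $\mathcal F(s)=As+h(s)$, where the $n$ singular values of $A$ lie in $[1,\kappa]$, the mapping $h$ is $\delta$-Lipschitz on $\Omega$, and $\mathrm{Cov}(h(s))\preceq\delta^2I$.

The lower bound on the singular values just fixes the overall scale of $x$.

#### 3.2.1 A Class of Non-Trivial Indeterminacies

Let $e_1,\dots,e_n$ be the coordinate vectors. For $i\ne j$ and $\zeta\in C_c^\infty(\Omega)$, consider the vector field

$$\xi=\frac{(\partial_j\zeta)\,e_i-(\partial_i\zeta)\,e_j}{p}. \tag{5}$$

Under B1, a finite sum $\xi$ of such fields is Lipschitz, has compact support in $\Omega$, and satisfies $\operatorname{div}(p\xi)=0$. By Liouville's theorem, its flow $\Phi_t$ preserves the distribution of $s$. Hence $\Phi_t(s)$ is a solution for every $t$.

#### 3.2.2 Two Measures of Non-Gaussianity

Let $t$ have zero mean and unit variance, and let $t'$ be an independent copy. Define

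$$\gamma(t)=\sup_\phi E\Big\{\phi(t+t')\Big(\frac{(t-t')^2}{2}-1\Big)\Big\}. \tag{6}$$

The supremum is over all $\phi:\mathbb R\to[0,1]$ such that $|\phi(a)-\phi(b)|\le|a-b|/(1+|a|)$ for all $a,b$. For a standard vector $s$, let $\gamma(s)$ be the second smallest of the numbers $\gamma(s_j)$.

We also measure how fast rotations change the distribution of $s$:

$$\rho(s)=\sup_{K=-K^T\ne0}\frac{W_2(e^Ks,s)}{\|K\|_F}.$$

This is zero for Gaussian $s$. It never exceeds 1, because $\|e^Ks-s\|=\|e^K-I\|_F\le\|K\|_F$.

**Lemma 1** *(a) $0\le\gamma(t)\le1$, and $\gamma(t)=0$ if and only if $t$ is Gaussian.*

*(b) $|\gamma(t)-\gamma(\tilde t)|\le8\|t-\tilde t\|$.*

*(c) Suppose that $s$ and $T(s)$ are standard, where $T$ acts component-wise and each $T_j-\mathrm{id}$ is $\beta$-Lipschitz. Then $\rho(T(s))\le\rho(s)+3\beta$.*

**Lemma 2** *Let $v$ and $y$ be standard vectors on the same probability space, with $\gamma(v)\ge\gamma>0$.*

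*(a) For every orthogonal $U$ there is a $P$ with $\|U-P\|_F\le18\|Uy-v\|/\gamma$.*

*(b) Let $B,B_0\in\mathbb R^{m\times n}$, where the singular values of $B_0$ are at least $\sigma>0$. Put $\Delta=\|By-B_0v\|$. Then there are an orthogonal $U$ and a $P$ such that*

$$\|Uy-v\|\le\frac{\sqrt2\,\Delta}{\sigma},\qquad\|y-Pv\|\le\frac{27\Delta}{\sigma\gamma}.$$

The next lemma is the central estimate. It shows that a gradient field satisfying Eq. 4 has only a second-order correlation with the displacement toward any competing solution.

**Lemma 3** *Let $0<\gamma\le\Lambda\le1$, and let $v$ be standard with $\gamma(v)\ge\gamma/2$ and $\rho(v)\le2\Lambda$. Let $q$ be a function of $v$ with*

$$E\{q_j\mid v_j\}=0\ \text{ for all }j,\qquad E\{qv^T\}=0,\qquad\mathrm{Cov}(q)\preceq L^2I .$$

*Let $\psi:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient, and put $\eta=\|q-\nabla\psi(v)\|$. Then, for every standard $y$ and orthogonal $U$, with $W=\|Uy-v\|$,*

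$$\langle q,Uy-v\rangle\le C\Big(\frac{L\Lambda}{\gamma^2}W^2+\frac{\eta}{\gamma}W\Big).$$

These lemmas are proved in Appendices B, C and D.

#### 3.2.3 Exact Recovery

From now on, $\gamma=\gamma(s)$ and $\Lambda=\max\{\gamma,\rho(s)\}$. Under B1 we have $0<\gamma\le\Lambda\le1$.

**Theorem 2** *There are universal constants $c,C>0$ with the following property. Suppose that B1 and B2 hold with*

$$0<\delta\le\frac{c\,\gamma^2}{\kappa^2\Lambda}. \tag{7}$$

*Then the principal solution $v$ is unique up to signs, and each $T_j$ is bi-Lipschitz. Consider the condition*

$$T_i'(s_i)\,\hat a_i^T\partial_j\mathcal F(s)=T_j'(s_j)\,\hat a_j^T\partial_i\mathcal F(s)\quad\text{for all }i,j\text{ and almost all }s\in\Omega. \tag{8}$$

*(i) If Eq. 8 holds, then every solution $y$ satisfies*

$$\min_P\|y-Pv\|^2\le\frac{C}{\gamma^2}\big(R(y)-R(v)\big).$$

*In particular, the MND solutions are exactly the vectors $Pv$.*

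*(ii) If Eq. 8 fails, then some solution has $R(y)<R(v)$, and no MND solution is separating.*

*(iii) In either case, let $\eta$ be the infimum of $\|q-\nabla\psi(v)\|$ over all $\psi:\mathbb R^n\to\mathbb R$ with a $54\kappa^2\delta$-Lipschitz gradient. Then every solution with $R(y)\le R(v)$ satisfies $\min_P\|y-Pv\|\le C\eta/\gamma^2$.*

Appendix E contains the proof. Eq. 8 says that $\hat A^T\partial x/\partial v$ is symmetric. When $m=n$, this means that the Jacobian of $x$ with respect to its reconstruction $\hat Av$ is symmetric. Since $\Lambda\le1$, the bound $\delta\le c\gamma^2/\kappa^2$ suffices for all sources satisfying B1. Neither $m$ nor $n$ appears in Eq. 7, and no moments beyond the second are needed.

The MND problem depends only on the distribution of $x$. If two models as in Theorem 2(i) give the same distribution, their principal solutions must therefore agree, as functions of $x$, up to order and signs. This gives an identifiability result in which the source distributions are unknown.

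**Corollary 1** *Suppose that two models $(\mathcal F,s)$ and $(\tilde{\mathcal F},\tilde s)$, with $n$ sources each, satisfy the hypotheses of Theorem 2(i) and generate the same distribution. Then $\tilde{\mathcal F}^{-1}\circ\mathcal F$ agrees almost surely with a permutation followed by a component-wise strictly monotone mapping.*

### 3.3 For General Weak Distortions

We now describe the outputs without assuming Eq. 8 or any smoothness of the distortion. Define two closed spaces of square-integrable random vectors.

- $\mathcal T$ consists of all $g=(g_1(s_1),\dots,g_n(s_n))^T$ with $E\{g_j\}=E\{s_jg_j\}=0$.
- $\mathcal S$ is the closed linear span of the vectors $\xi(s)$ given by Eq. 5.

Integration of Eq. 5 shows that $E\{\xi_j\mid s_j\}=0$ for all $\xi\in\mathcal S$ and all $j$. The two spaces are therefore orthogonal.

**Theorem 3** *Assume B1, and let $A$ have full column rank. Let $x_\varepsilon=As+\varepsilon h_\varepsilon(s)$ be mixtures as in Section 2.1, with $\|h_\varepsilon(s)-h(s)\|\to0$ as $\varepsilon\downarrow0$. Then the linear least squares problem*

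$$J=\min\big\{\|h(s)-Ms-A(g+\xi)\|^2:\ M\in\mathbb R^{m\times n},\ g\in\mathcal T,\ \xi\in\mathcal S\big\} \tag{9}$$

*has a unique minimizer $(M,g,\xi)$. The distortion $R_\varepsilon$ associated with $x_\varepsilon$ satisfies $\inf R_\varepsilon=\varepsilon^2J+o(\varepsilon^2)$. After a change of order and signs, any solutions $y_\varepsilon$ with $R_\varepsilon(y_\varepsilon)\le\inf R_\varepsilon+o(\varepsilon^2)$ satisfy*

$$\|y_\varepsilon-s-\varepsilon(g+\xi)\|=o(\varepsilon).$$

The proof is given in Appendix F. It follows that

$$\|y_{\varepsilon,j}-E\{y_{\varepsilon,j}\mid s_j\}\|=\varepsilon\|\xi_j\|+o(\varepsilon).$$

Thus $g$ is the trivial distortion of the sources, and $\xi$ is the mixing that remains in the outputs.

## 4. Examples

We now apply the results to the two kinds of mixtures in Section 2.2, and then examine the bound in Eq. 7.

### 4.1 For Distorted Source Mixtures

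**Corollary 2** *Assume B1, B2 and Eq. 7, and let $x=\sum_jf_j(s_j)$ with $E\{f_j(s_j)\}=0$. The principal solution is an MND solution if and only if every $f_j(s_j)-\hat a_jv_j$ is almost surely orthogonal to all columns of $\hat A$. For $m=n$, this is equivalent to $x=\hat Av$.*

*Proof.* We have $q_i=\sum_jq_{ij}(v_j)$, where $q_{ij}(v_j)=\hat a_i^T(f_j(s_j)-\hat a_jv_j)$. By Eq. 4, $q_{ii}=0$, and each $q_{ij}(v_j)$ is centered and uncorrelated with $v_j$. For $i\ne j$, Eq. 8 reads $q_{ij}'(v_j)=q_{ji}'(v_i)$. Both sides must then be constant, so $q_{ij}$ is affine and hence zero. The converse is immediate, and Theorem 2 applies. (Q.E.D)

So for square DS mixtures in this range, the separation assumption of Zhang and Chan holds for the global minimizer only if the mixture is linear in transformed sources.

### 4.2 For Polynomial Mixtures

Let the sources be uniform, let $n\ge3$, and put

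$$x=s+\varepsilon\nabla\psi(s),\qquad\psi(s)=\sum_{j=1}^{n-2}s_js_{j+1}s_{j+2}.$$

Here $E\{\nabla\psi(s)\mid s_j\}=0$, so $v=s$, $\hat A=I$, and Eq. 8 holds. The Hessian of $\psi$ on $\Omega$ and the covariance matrix of $\nabla\psi(s)$ are banded with bounded entries. Hence B2 holds with $\delta=C\varepsilon$. For all $\varepsilon$ below a universal constant, MND therefore returns exactly $s$, up to order and signs. The total distortion $R(s)=3(n-2)\varepsilon^2$ can be arbitrarily large.

In contrast, take two uniform sources and $x=(s_1+\varepsilon s_2^3,\ s_2)^T$. Suppose that $\xi=0$ in Theorem 3. The normal equations of Eq. 9 would make $h(s)-Ms$ orthogonal to $\mathcal S$. By Eq. 5 this would give $3s_2^2=M_{12}-M_{21}$, which is impossible. So the outputs remain mixed at order $\varepsilon$, the order of the distortion itself.

### 4.3 For Nearly Gaussian Sources

**Proposition 1** *For every sufficiently small $a>0$, there are three sources satisfying B1 with $a/C\le\gamma\le\Lambda\le Ca$, and a mixing mapping with the following properties. It satisfies B2 with $A=I$ and $\delta\le Ca$, it satisfies Eq. 8, and its principal solution is not an MND solution.*

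The construction is in Appendix G. For these sources $\gamma^2/\Lambda$ is of order $a$, so Eq. 7 is optimal for them up to a constant factor.

## 5. Conclusion

We have extended the principal component formula for MND to general mixing mappings. Below a dimension-free level of distortion, we have replaced the assumption of separated outputs by a necessary and sufficient condition on the mixing mapping. Under this condition MND removes both the trivial and the non-trivial indeterminacies, apart from order and signs. Without it, a linear least squares problem gives the remaining mixing to first order.

The results concern global minimization with exactly independent outputs and a known data distribution. We have not studied sampling error or the convergence of learning algorithms. We also do not claim that Eq. 7 is optimal in $\kappa$, or for every source distribution.

## Appendix A. Proof of Theorem 1

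*Proof.* Put $m_j=E\{x\mid s_j\}$, and let $y_j$ be a zero-mean, unit-variance function of $s_j$. By the Cauchy–Schwarz inequality,

$$|E\{xy_j\}|^2=\max_{|b|=1}\big(E\{(b^Tm_j)y_j\}\big)^2\le\max_{|b|=1}E\{(b^Tm_j)^2\}=\lambda_j .$$

Equality holds exactly when $y_j$ is proportional to $b^Tm_j$ for an eigenvector $b$ of $\lambda_j$. The terms in Eq. 1 can be maximized separately, which gives Eq. 3. (Q.E.D)

## Appendix B. Proof of Lemma 1

*Proof.* Write $S=t+t'$ and $D=(t-t')/\sqrt2$.

(a) The bounds follow from the choice $\phi=0$ and from $E\{\phi(S)(D^2-1)\}\le E\{D^2\}=1$. If $t$ is Gaussian, then $S$ and $D$ are independent, so $\gamma(t)=0$.

For the converse, let $\phi\in C_c^\infty(\mathbb R)$ be supported in $[-N,N]$. Then $\frac12\pm\alpha\phi$ is admissible in Eq. 6 for small $\alpha>0$. Indeed, for $|a|\le2N+1$ we use the Lipschitz property of $\phi$. For $|a|>2N+1$, either $\phi(a)=\phi(b)=0$ or $|a-b|\ge(1+|a|)/2$.

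Hence $\gamma(t)=0$ implies $E\{D^2-1\mid S\}=0$. The characteristic function $f$ of $t$ then satisfies $ff''-(f')^2+f^2=0$. So $f(u)=e^{-u^2/2}$ on the largest interval around 0 where $f\ne0$. By continuity, this interval is $\mathbb R$.

(b) Take an independent copy of the pair $(t,\tilde t)$, and define $\tilde S,\tilde D$ accordingly. Put $\beta=\|t-\tilde t\|$. Since $D^2=S^2/2-2tt'$,

$$\Big\|\frac{D^2-1}{1+|S|}\Big\|\le\frac{\|S\|}{2}+2\|tt'\|+1\le4 .$$

For an admissible $\phi$, the expectations in Eq. 6 for $t$ and $\tilde t$ therefore differ by at most

$$E|\tilde D^2-D^2|+4\|\tilde S-S\|\le2\beta+4\sqrt2\,\beta\le8\beta .$$

(c) Put $g=T-\mathrm{id}$. The components of $g(s)$ are independent and centered. Their variances are at most $\beta^2$, as one sees by comparing with an independent copy of $s$.

Let $K$ be skew-symmetric and $\theta=\|K\|_F$. Choose $\tilde s$ distributed as $s$ with $\|\tilde s-e^Ks\|\le\rho(s)\theta$. Then $\|\tilde s-s\|\le2\theta$, and

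$$T(\tilde s)-e^KT(s)=(\tilde s-e^Ks)+\big(g(\tilde s)-g(s)\big)+(I-e^K)g(s)$$

has norm at most $(\rho(s)+2\beta+\beta)\theta$. (Q.E.D)

## Appendix C. Proof of Lemma 2

*Proof.* (a) Put $W=\|Uy-v\|$. Let $(y',v')$ be an independent copy of $(y,v)$, and define

$$d=\frac{y-y'}{\sqrt2},\qquad D=\frac{v-v'}{\sqrt2},\qquad z=d-U^TD .$$

Then $\|z\|=W$. Choose a set $\mathcal I$ of $n-1$ indices with $\gamma(v_i)\ge\gamma$. All sums over $i$ below run over $\mathcal I$. For $i\in\mathcal I$, choose an admissible $\phi_i$ with

$$c_i=E\{\phi_i(v_i+v_i')(D_i^2-1)\}\ge\gamma/2 .$$

Let $G_i$ be the centered version of $\phi_i(v_i+v_i')$, so that $|G_i|\le1$.

Let $u_l^T$ be the $l$th row of $U$, and let $N_i$ be $u_iu_i^T$ with its diagonal set to zero. Put

$$Q_i=\|N_i\|_F^2=u_i^TN_iu_i=1-\sum_jU_{ij}^4,\qquad Q=\sum_iQ_i .$$

We estimate $Z=\sum_iE\{G_i\,d^TN_id\}$ from above and from below.

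Exchanging $y_j$ and $y_j'$ preserves the distribution of $(y,y')$, fixes $y+y'$, and changes only the sign of $d_j$ in $d$. Hence $d^TN_id$ is orthogonal to every bounded function of $y+y'$. Also $\|d^TN_id\|^2=2Q_i$. Comparing $\phi_i(v_i+v_i')$ with $\phi_i(u_i^T(y+y'))$, we obtain

$$Z\le\sum_i\sqrt2\,\|v_i-u_i^Ty\|\sqrt{2Q_i}\le2W\sqrt Q . \tag{10}$$

For the lower bound, substitute $d=\sum_lD_lu_l+z$ in $Z$. This gives three terms.

First, by independence and by exchanging $v_l$ and $v_l'$, the expectation $E\{G_iD_lD_k\}$ equals $c_i$ if $l=k=i$ and is zero otherwise. So the term without $z$ equals $\sum_ic_iQ_i\ge\gamma Q/2$.

Second, the variables $G_iD_l$ have norm at most 1 and are orthogonal for distinct pairs $(i,l)$. For different values of $l$, this follows from the same exchange. For equal $l$ and different $i$, one of the two centered factors $G_i$ is independent of all the other factors. So the term linear in $z$ has absolute value at most

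$$2W\Big\|\sum_{i,l}G_iD_lN_iu_l\Big\|\le2W\Big(\sum_{i,l}|N_iu_l|^2\Big)^{1/2}=2W\sqrt Q .$$

Third, we have pointwise

$$\sum_i|z^TN_iz|\le\sum_i\Big((u_i^Tz)^2+\sum_jU_{ij}^2z_j^2\Big)\le2|z|^2 .$$

So the term quadratic in $z$ has absolute value at most $2W^2$.

Together with Eq. 10, these bounds give $\gamma Q/2\le4W\sqrt Q+2W^2$. As $\gamma\le1$, it follows that $\sqrt Q\le9W/\gamma$.

By Birkhoff's theorem, the doubly stochastic matrix $(U_{lj}^2)$ is an average of permutation matrices. Under this average, $\sum_i(1-U_{i\pi(i)}^2)$ has mean $Q$. Fix a permutation $\pi$ for which it is at most $Q$. The remaining index $k\notin\mathcal I$ satisfies

$$1-U_{k\pi(k)}^2=\sum_iU_{i\pi(k)}^2\le\sum_i(1-U_{i\pi(i)}^2)\le Q .$$

Let $P$ have the pattern of $\pi$ and the signs of the corresponding entries of $U$. Then

$$\|U-P\|_F^2=2\sum_{l=1}^n(1-|U_{l\pi(l)}|)\le4Q,$$

which proves (a).

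(b) The singular values $\sigma_k$ of $M=E\{vy^T\}$ lie in $[0,1]$. Let $U$ be an orthogonal polar factor of $M$. Then

$$\|Uy-v\|^2=2\sum_k(1-\sigma_k)\le2\sum_k(1-\sigma_k^2)=2\|v-My\|^2 .$$

Since $B_0My$ is the best linear approximation of $B_0v$ from $y$, we have $\sigma\|v-My\|\le\Delta$. This gives the first bound. With $P$ from (a), we get $\|y-P^Tv\|=\|Py-v\|\le19\|Uy-v\|/\gamma$, which gives the second. (Q.E.D)

## Appendix D. Proof of Lemma 3

*Proof.* We may reorder the components of $y$ and change their signs, adjusting $U$ so that $Uy$ stays fixed. By Lemma 2, we may thus assume $\|U-I\|_F\le36W/\gamma$. If $\det U=-1$, then $\|U-I\|_F\ge2$, so one more change of sign at most doubles this norm. We may therefore write $U=e^K$, with $K$ skew-symmetric and all rotation angles in $[-\pi,\pi]$. Then

$$\theta:=\|K\|_F\le\frac\pi2\|U-I\|_F\le\frac{CW}{\gamma},$$

$$\omega:=W_2(y,v)=W_2(Uy,Uv)\le W+2\Lambda\theta\le\frac{C\Lambda W}{\gamma}.$$

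We shall use the bound $\|M^Tq\|\le L\|M\|_F$, valid for every matrix $M$. By Taylor's formula,

$$\langle q,Uy-v\rangle\le E\{\psi(Uy)\}-E\{\psi(v)\}+\frac L2W^2+\eta W. \tag{11}$$

The difference of expectations depends only on the distributions, so we may choose new couplings to estimate it.

We first change the marginal distributions. Couple each $v_j$ optimally with a copy $\tilde y_j$ of $y_j$, independently for different $j$. Then $\tilde y$ is distributed as $y$, and $z=\tilde y-v$ satisfies

$$\|z\|^2=\sum_jW_2(y_j,v_j)^2\le\omega^2,\qquad\langle q,z\rangle=0. \tag{12}$$

The last equality holds because $E\{q_j\mid v_j,\tilde y_j\}=E\{q_j\mid v_j\}=0$. Since $\|\nabla\psi(Uv)-q\|\le L\theta+\eta$, Taylor's formula gives

$$\begin{aligned}E\{\psi(Uy)\}-E\{\psi(Uv)\}&\le\langle\nabla\psi(Uv),Uz\rangle+\frac L2\omega^2\\&\le\langle q,(U-I)z\rangle+(L\theta+\eta)\omega+\frac L2\omega^2\\&\le(2L\theta+\eta)\omega+\frac L2\omega^2 .\end{aligned} \tag{13}$$

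Next we treat the rotation. For $t\in[0,1]$, choose $w$ distributed as $e^{tK}v$ with $\|w-v\|\le2\Lambda\theta$. We have $\|Kw\|=\theta$ and $\langle q,Kv\rangle=0$. Hence

$$\begin{aligned}\frac{d}{dt}E\{\psi(e^{tK}v)\}&=\langle\nabla\psi(w),Kw\rangle\\&=\langle\nabla\psi(w)-q,Kw\rangle+\langle q,K(w-v)\rangle\\&\le4L\Lambda\theta^2+\eta\theta .\end{aligned} \tag{14}$$

Integrate Eq. 14 over $[0,1]$ and combine it with Eqs. 11 and 13. Each of $W^2$, $\theta\omega$, $\omega^2$ and $\Lambda\theta^2$ is at most $C\Lambda W^2/\gamma^2$. Each of $W$, $\omega$ and $\theta$ is at most $CW/\gamma$. This gives the claim. (Q.E.D)

## Appendix E. Proof of Theorem 2

We use the following extension theorem (Wells, 1973; Azagra et al., 2018, Theorem 3.4). Let $\psi$ be a function and $q$ a vector field on a subset of $\mathbb R^n$. Suppose that, for some $L>0$ and all $a,b$ in this subset,

$$\psi(b)\le\psi(a)+\frac12\big(q(a)+q(b)\big)^T(b-a)+\frac L4|a-b|^2-\frac1{4L}|q(a)-q(b)|^2. \tag{15}$$

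Then $\psi$ extends to a function on $\mathbb R^n$ whose gradient is $L$-Lipschitz and extends $q$.

*Proof.* Take $c\le1/48$, so that $\kappa^2\delta\le\gamma/48$. Put $L=54\kappa^2\delta$.

*Step 1: the principal solution.* Let $a_j$ be the $j$th column of $A$. Then $E\{x\mid s_j\}=a_js_j+\bar h_j(s_j)$, where $\bar h_j$ is obtained by integrating $h$ over the other sources. It is centered and $\delta$-Lipschitz, so $\|\bar h_j(s_j)\|\le\delta$. Hence $\lambda_j^{1/2}\ge1-\delta$.

Choose the sign of $b_j$ so that $b_j^Ta_j\ge0$. Then $|\lambda_j^{1/2}-b_j^Ta_j|\le\delta$. By Eq. 3, $T_j-\mathrm{id}$ is Lipschitz with constant at most $2\delta/(1-\delta)\le3\delta$. In particular, $T_j$ is bi-Lipschitz and $\|v_j-s_j\|\le3\delta$.

Two orthogonal eigenvectors for $\lambda_j$ would give two uncorrelated unit-variance variables within $3\delta$ of $s_j$, which is impossible. So $v$ is unique up to signs. By Lemma 1,

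$$\gamma(v)\ge\gamma-24\delta\ge\gamma/2,\qquad\rho(v)\le\Lambda+9\delta\le2\Lambda .$$

Put $k=x-Av=h(s)-A(v-s)$. Since $\mathrm{Cov}(v-s)\preceq9\delta^2I$, we have $\mathrm{Cov}(k)\preceq(4\kappa\delta)^2I$. Moreover, $k$ is $4\kappa\delta$-Lipschitz in $s$, and hence $5\kappa\delta$-Lipschitz in $v$.

The matrix $\hat A-A=E\{kv^T\}$ has operator norm at most $4\kappa\delta$. So the singular values of $\hat A$ lie in $[4/5,2\kappa]$. The regression residual $r=k-(\hat A-A)v$ is $9\kappa\delta$-Lipschitz in $v$, and $\mathrm{Cov}(r)\preceq(4\kappa\delta)^2I$. Consequently, $q$ is $L/3$-Lipschitz in $v$, and $\mathrm{Cov}(q)\preceq L^2I$. Together with Eq. 4, this verifies the hypotheses on $v$ and $q$ in Lemma 3.

*Step 2: comparison with an arbitrary solution.* Let $y$ be a solution, and put $B=E\{xy^T\}$ and $\Delta=\|By-\hat Av\|$. Then

$$R(y)-R(v)=\Delta^2-2\langle r,By-\hat Av\rangle. \tag{16}$$

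By Lemma 2(b), there is an orthogonal $U$ such that $w=Uy$ satisfies $\|w-v\|\le2\Delta$. With $N=BU^T-\hat A$,

$$By-\hat Av=Nw+\hat A(w-v),\qquad\|N\|_F=\|Nw\|\le5\kappa\Delta .$$

By Eq. 4,

$$\langle r,Nw\rangle=\langle N^Tr,w-v\rangle\le4\kappa\delta\cdot5\kappa\Delta\cdot2\Delta\le L\Delta^2 .$$

The other term is $\langle r,\hat A(w-v)\rangle=\langle q,w-v\rangle$. We apply Lemma 3 to it and take the infimum over $\psi$. Since $\Lambda/\gamma^2\ge1$, this gives

$$\langle r,By-\hat Av\rangle\le C\Big(\frac{L\Lambda}{\gamma^2}\Delta^2+\frac\eta\gamma\Delta\Big).$$

By Eq. 7, $L\Lambda/\gamma^2\le54c$. For a sufficiently small universal $c$, Eq. 16 therefore yields

$$R(y)-R(v)\ge\frac12\Delta^2-\frac{C\eta^2}{\gamma^2}.$$

Lemma 2(b) also gives $\min_P\|y-Pv\|\le C\Delta/\gamma$. This proves (iii). It also proves (i), once we show that Eq. 8 implies $\eta=0$.

*Step 3: sufficiency of Eq. 8.* Regard $q$ as a function on the open box $T(\Omega)$. Almost everywhere,

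$$\frac{\partial q_i}{\partial v_j}=\frac{\hat a_i^T\partial_j\mathcal F(s)}{T_j'(s_j)}-\hat a_i^T\hat a_j .$$

Eq. 8 makes this matrix symmetric. As the box is convex, the Poincaré lemma gives $q=\nabla\psi$ there.

Since $q$ is $L/3$-Lipschitz, integration along a segment gives

$$\psi(b)-\psi(a)-\frac12\big(q(a)+q(b)\big)^T(b-a)\le\frac L6|a-b|^2 .$$

The last two terms of Eq. 15 sum to at least $(L/4-L/36)|a-b|^2$, and $L/4-L/36\ge L/6$. So the extension theorem applies, and $\eta=0$.

*Step 4: necessity of Eq. 8.* Let $\Phi_t$ be the flow of the field in Eq. 5. Then $y_t=T(\Phi_t(s))$ is a solution, and

$$R(y_t)\le\|x-\hat Ay_t\|^2=\|x\|^2+\|\hat A\|_F^2-2\langle\hat A^Tx,y_t\rangle,$$

with equality at $t=0$. Dominated convergence and integration by parts give

$$\begin{aligned}\frac d{dt}\Big|_{t=0}\langle\hat A^Tx,y_t\rangle&=\int_\Omega\big(T_i'\,\hat a_i^T\mathcal F\,\partial_j\zeta-T_j'\,\hat a_j^T\mathcal F\,\partial_i\zeta\big)\,ds\\&=-\int_\Omega\zeta\,\big(T_i'\,\hat a_i^T\partial_j\mathcal F-T_j'\,\hat a_j^T\partial_i\mathcal F\big)\,ds .\end{aligned}$$

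No second derivative of $T$ occurs, because $i\ne j$. If Eq. 8 fails, this integral is non-zero for some $i$, $j$ and $\zeta$. Then $R(y_t)<R(v)$ for a small $t$ of the appropriate sign. By Theorem 1, no separating solution minimizes $R$. This proves (ii). (Q.E.D)

## Appendix F. Proof of Theorem 3

*Proof.* Let $\mathcal V=\mathcal T\oplus\mathcal S$. The set of solutions, regarded as functions of $s$, does not depend on $\varepsilon$. Steps 1 to 3 identify $\mathcal V$ as its tangent space at $s$.

*Step 1: for every $w\in\mathcal V$ there are solutions $y_t$ with $\|y_t-s-tw\|=o(t)$.*

Suppose first that $w=g+\xi$, where the $g_j$ are Lipschitz and $\xi$ is a finite sum of fields from Eq. 5. With $u=\Phi_t(s)$, take

$$y_{t,j}=\frac{u_j+tg_j(u_j)}{(1+t^2\|g_j\|^2)^{1/2}}.$$

This is a solution with the required expansion. Such $w$ are dense in $\mathcal V$. The distance from $s+tw$ to the set of solutions, divided by $t$, is 1-Lipschitz in $w$. So the claim extends to all of $\mathcal V$.

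*Step 2: every square-integrable $q(s)$ orthogonal to $\mathcal S$ is a limit of vectors $\nabla\psi(s)$ with $\nabla\psi$ Lipschitz on $\mathbb R^n$.*

Orthogonality means that $\partial_jq_i=\partial_iq_j$ in the sense of distributions on $\Omega$. Hence $q=\nabla\chi$ with $\chi\in H^1_{\mathrm{loc}}(\Omega)$. Since $p$ is locally bounded, a partition of unity followed by mollification (Meyers and Serrin, 1964) reduces the claim to the case $\chi\in C^\infty(\Omega)$.

Fix $0<\alpha<1/4$, and draw $\alpha_1,\dots,\alpha_n$ independently and uniformly from $[\alpha,2\alpha]$. Let $\pi$ clip the $j$th coordinate to the interval between the quantiles of $s_j$ of orders $\alpha_j$ and $1-\alpha_j$. Then $\chi\circ\pi$ is Lipschitz on $\mathbb R^n$. Almost everywhere, its gradient has norm at most $|\nabla\chi(\pi(s))|$, and it equals $\nabla\chi(s)$ if no coordinate is clipped.

After averaging over $\alpha_j$, the density of the $j$th component of $\pi(s)$ is at most three times that of $s_j$. Indeed, on the quantile scale, each clipped tail has mass at most $2\alpha$ and is placed at a point with density $1/\alpha$.

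Let $\Omega_\alpha$ be the set of points of $\Omega$ having a coordinate whose quantile order is outside $(2\alpha,1-2\alpha)$. If clipping occurs, both $s$ and $\pi(s)$ lie in $\Omega_\alpha$. So the average of $\|\nabla(\chi\circ\pi)(s)-\nabla\chi(s)\|^2$ is at most

$$2(1+3^n)\int_{\Omega_\alpha}|\nabla\chi|^2p\,ds,$$

which tends to zero with $\alpha$. Thus $\nabla\chi(s)$ is approximated by gradients of Lipschitz functions. The mollifications of a Lipschitz function have Lipschitz gradients, which converge boundedly almost everywhere. The claim follows.

*Step 3: if $y_\varepsilon$ are solutions and $w_\varepsilon=(y_\varepsilon-s)/\varepsilon$ converges weakly to $w$ along a sequence $\varepsilon\to0$, then $w\in\mathcal V$.*

The sequence is bounded, say $\|w_\varepsilon\|\le H$. Let $q(s)$ be orthogonal to $\mathcal S$ and satisfy $E\{q_j\mid s_j\}=0$ for all $j$. Given $\eta>0$, choose $\psi$ from Step 2 with $\|q-\nabla\psi(s)\|\le\eta$.

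As in Eq. 12, there is a copy $\tilde y$ of $y_\varepsilon$ with $\|\tilde y-s\|\le H\varepsilon$ and $\langle q,\tilde y-s\rangle=0$. Since $E\{\psi(\tilde y)\}=E\{\psi(y_\varepsilon)\}$, Taylor's formula gives

$$\langle\nabla\psi(s),y_\varepsilon-s\rangle=\langle\nabla\psi(s),\tilde y-s\rangle+O(\varepsilon^2).$$

Hence $|\langle q,w_\varepsilon\rangle|\le2H\eta+O(\varepsilon)$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives $\langle q,w\rangle=0$.

The vectors $q$ considered here form the orthogonal complement of the sum of two orthogonal closed spaces, namely $\mathcal S$ and the space of component-wise fields. Therefore $w=g+\xi$, with $\xi\in\mathcal S$ and $g$ component-wise. Finally, $E\{w_{\varepsilon,j}\}=0$ and $E\{s_jw_{\varepsilon,j}\}=-\varepsilon\|w_{\varepsilon,j}\|^2/2$. Passing to the limit shows that $g\in\mathcal T$.

*Step 4: convergence along subsequences.* Let $B_\varepsilon=E\{x_\varepsilon y_\varepsilon^T\}$. Comparison with the solution $s$ gives $R_\varepsilon(y_\varepsilon)=O(\varepsilon^2)$, and hence $\|B_\varepsilon y_\varepsilon-As\|=O(\varepsilon)$. By Lemma 2(b), after a change of order and signs,

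$$\|y_\varepsilon-s\|=O(\varepsilon),\qquad\|B_\varepsilon-A\|_F=\|(B_\varepsilon-A)y_\varepsilon\|=O(\varepsilon).$$

So every sequence $\varepsilon\to0$ has a subsequence along which $M_\varepsilon=(B_\varepsilon-A)/\varepsilon$ converges to some $M$, and $w_\varepsilon$ converges weakly to some $w$. By Step 3, $w\in\mathcal V$. Along this subsequence,

$$\frac{x_\varepsilon-B_\varepsilon y_\varepsilon}{\varepsilon}=h_\varepsilon(s)-M_\varepsilon y_\varepsilon-Aw_\varepsilon\ \rightharpoonup\ h(s)-Ms-Aw. \tag{17}$$

On the other hand, for every matrix $M'$ and every $w'\in\mathcal V$, Step 1 and the reconstruction matrix $A+\varepsilon M'$ give

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-2}\inf R_\varepsilon\le\|h(s)-M's-Aw'\|^2 .$$

By weak lower semicontinuity of the norm, $(M,w)$ minimizes Eq. 9, and the norms in Eq. 17 converge to $\sqrt J$. The convergence in Eq. 17 is therefore strong. Since $A$ has full column rank, $\|w_\varepsilon-w\|\to0$.

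*Step 5: uniqueness.* By strict convexity of the squared norm, the difference $(M,w)$ of two minimizers satisfies $Ms+Aw=0$. The solutions $y_t$ of Step 1 for this $w$ then satisfy $\|(A+tM)y_t-As\|=o(t)$.

Lemma 2(b) gives $\|y_t-P_ts\|=o(t)$. Since $y_t\to s$, we have $P_t=I$ for small $t$. Hence $w=0$, and so $M=0$. All subsequences in Step 4 thus have the same limit, which proves the theorem. (Q.E.D)

## Appendix G. Proof of Proposition 1

*Proof.* Let $u$ be a standard Gaussian vector in $\mathbb R^3$, and put

$$\ell(t)=\cos t-e^{-1/2},\qquad\tau(t)=\frac{t+a\ell(t)}{(1+a^2\|\ell(u_1)\|^2)^{1/2}},\qquad s=\tau(u).$$

Scalar functions act component-wise. For small $a$, the vector $s$ is standard and has a smooth positive density. Since $\tau-\mathrm{id}$ is $Ca$-Lipschitz, Lemma 1 gives $\Lambda\le Ca$.

For the lower bound on $\gamma$, let $J_\phi(a)$ be the expectation in Eq. 6 with $t=s_1$. It vanishes at $a=0$. For $\phi=\mathrm{id}$ it equals $E\{s_1^3\}$, whose derivative at $a=0$ is

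$$3E\{u_1^2\ell(u_1)\}=-3e^{-1/2}.$$

By dominated convergence, $J_\phi'(0)\ne0$ also for some smooth compactly supported truncation $\phi$ of the identity. As in Appendix B, $\frac12\pm\alpha\phi$ is admissible for a fixed $\alpha>0$. Hence $\gamma\ge a/C$ for small $a$.

For a constant $\mu>0$ to be chosen, let

$$x=s+\mu a\nabla\psi(s),\qquad\psi(s)=\prod_{j=1}^3\big(\sin s_j-E\{\sin s_j\}\big).$$

Then B2 holds with $\delta\le C\mu a$, and the mapping is injective for small $a$. Since $E\{\nabla\psi(s)\mid s_j\}=0$, we have $v=s$ and $\hat A=I$, and Eq. 8 holds.

The competing solution is a rotation of the Gaussianized sources, of the kind considered by Zhang and Chan (2008, Section 4.2). Let $U=\frac23\mathbf 1\mathbf 1^T-I$, where $\mathbf 1=(1,1,1)^T$. This matrix is symmetric and orthogonal, so $y=\tau(Uu)$ is a solution. In mean square, as $a\to0$,

$$\frac{Uy-s}{a}\to z:=U\ell(Uu)-\ell(u),\qquad\nabla\psi(s)\to\nabla\psi_0(u),$$

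where

$$\psi_0(u)=\prod_j\sin u_j=-\frac14\sum_\sigma\sin(\sigma^Tu).$$

The sum runs over the four sign vectors with $\sigma_1\sigma_2\sigma_3=1$.

We have $\langle\nabla\psi_0(u),\ell(u)\rangle=0$. For each column $U_k$ of $U$,

$$E\{\cos(\sigma^Tu)\,\ell(U_k^Tu)\}=e^{-2}\big(\cosh(\sigma^TU_k)-1\big),$$

and the four values of $\sigma^TU_k$ are $1,\ \frac13,\ \frac13,\ -\frac53$. With $f(t)=t(\cosh t-1)$, it follows that

$$\langle\nabla\psi_0(u),z\rangle=\frac{3}{4e^2}\Big(f\big(\tfrac53\big)-f(1)-2f\big(\tfrac13\big)\Big)>0,$$

because $f(t)/t$ is strictly increasing for $t>0$. Finally,

$$R(y)-R(s)\le\|x-Uy\|^2-\|x-s\|^2=a^2\big(\|z\|^2-2\mu\langle\nabla\psi_0(u),z\rangle+o(1)\big).$$

For a sufficiently large universal $\mu$, this is negative for all small $a$. (Q.E.D)
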